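# TIME-AVERAGE CONTROL OF DIFFUSIONS: THE GAP BETWEEN ORDINARY CONTROLS AND THE LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

Consider a diffusion on the $d$-dimensional torus whose drift is controlled by finitely many actions, with a continuous running cost. The least long-run average cost over relaxed controls is the value of a linear program. We show that ordinary controls may fail to approach this value, whatever the initial distribution. Such a gap is possible with $C^\infty$ coefficients if and only if $d\ge2$, and with real-analytic coefficients if and only if $d\ge3$.

*Key words and phrases.* Average cost, linear programming, relaxed controls, degenerate diffusions.

## 1. Introduction

Stockbridge (1990) identified the least long-run average cost of a controlled martingale problem with the value of a linear program over stationary distributions. Relaxed controls enter that paper, in its Remark 2.2, to secure the existence of an optimum. We ask whether admitting them changes the value.

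Earlier results suggest that it should not. For Lipschitz coefficients, the chattering lemma shows that relaxation leaves finite-horizon values unchanged; see El Karoui, Nguyen and Jeanblanc-Picqué (1987). For the average cost, ordinary controls suffice when the diffusion is nondegenerate [Arapostathis, Borkar and Ghosh (2012)] or when a convexity condition holds [Dufour and Stockbridge (2012)]. They also suffice when there is no noise. Indeed, Ingalls, Sontag and Wang (2003) proved that a relaxed trajectory can be shadowed forever by an ordinary one, provided the initial point may be moved, and the linear program leaves the initial point free. The gaps known to us come from a prescribed initial point, from nonuniqueness of trajectories, or from state constraints, as in Augier, Korda and Rios-Zertuche (2025).

The examples below have none of these features. The state space is compact, the coefficients are smooth, and the controller may choose the initial distribution, use the whole past and randomize. We also determine the least dimension in which a gap can occur. It depends on whether the coefficients are smooth or analytic.

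Section 2 defines the model and states the result. Section 3 contains the examples, and the remaining sections show that their dimensions cannot be lowered. Section 4 gives a way of assembling an ordinary control from finite pieces. Section 5 applies it to planar optimal solutions which move, and Section 6 to those which stay at rest.

## 2. Formulation of the model

**Dynamics.** Let $E=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and let $U$ be finite. Let $b(\cdot,u):E\to\mathbb R^d$ and $\sigma:E\to\mathbb R^{d\times m}$ be $C^\infty$. For $f\in C^\infty(E)$ put
$$Af(z,u)=b(z,u)\cdot\nabla f(z)+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(z)\nabla^2f(z)\big).$$
This generator satisfies the conditions of Stockbridge (1990). We use the usual representation of its martingale problem by a stochastic equation.

**2.1 Definition.** A *relaxed solution* is a pair $(Z,\Lambda)$ on some filtered probability space carrying a Brownian motion $W$, such that $\Lambda$ is a progressive $\mathscr P(U)$-valued process and
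$$dZ(t)=\int_Ub(Z(t),u)\Lambda_t(du)\,dt+\sigma(Z(t))\,dW(t).$$
It is *ordinary* if $\Lambda_t=\delta_{u(t)}$ for a $U$-valued process $u(\cdot)$. The distribution of $Z(0)$ is arbitrary.

**Decision criterion.** Let $c:E\times U\to\mathbb R$ be continuous, and set
$$C(Z,\Lambda)=\limsup_{t\to\infty}t^{-1}\,\mathbb E\int_0^t\!\!\int_Uc(Z(s),u)\Lambda_s(du)\,ds.$$
Let $\Gamma$ be the set of $\mu\in\mathscr P(E\times U)$ with $\int Af\,d\mu=0$ for every $f$. Define
$$\alpha=\min_{\mu\in\Gamma}\int c\,d\mu,\qquad\alpha_0=\inf\{C(Z,\Lambda):(Z,\Lambda)\text{ ordinary}\}.$$
By Stockbridge (1990, Section 3), $\alpha$ is the least cost of a relaxed solution, so $\alpha\le\alpha_0$. We say there is a *gap* if $\alpha<\alpha_0$.

**2.2 Theorem.** *For the models just described:*

(a) *For each $d\ge2$ there is a model with two actions and $0\le c\le1$ in which $\alpha=0$ and every ordinary solution has cost $1$.*

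(b) *For each $d\ge3$ and $\varepsilon>0$ there is a model with two actions and $0\le c\le1$ in which $b$ and $\sigma$ are trigonometric polynomials, $\alpha=0$ and $\alpha_0\ge1-\varepsilon$.*

(c) *If $d=1$, or if $d=2$ and $b,\sigma$ are real analytic, then $\alpha_0=\alpha$.*

Part (c) concerns the values; it does not assert that $\alpha_0$ is attained. In estimates, $C$ denotes a constant which may change from line to line.

## 3. Examples with a gap

Throughout this section $U=\{-1,1\}$. Adjoining coordinates which do not move changes neither value, so it suffices to prove (a) for $d=2$ and (b) for $d=3$.

The starting point is the familiar system $\dot x=\pm1$, $\dot y=x^2$, used by Ingalls, Sontag and Wang (2003), in which an ordinary control cannot avoid disturbing $y$. Without noise the disturbance is known in advance and can be offset by the choice of $y(0)$. We use noise to prevent this.

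Let $\beta(x)=\exp(-1/\sin^2x)$, with $\beta=0$ where $\sin x=0$. On $\mathbb T^2$ take $c=(1-\cos y)/2$ and
$$dX=u\,dt+\sin X\,dW,\qquad dY=\big(\sin Y+(1+\cos Y)\beta(X)\big)\,dt.\tag{3.1}$$

**3.1 Lemma.** *There is $p>0$ with the following property. If $X(0)=x$ and $0<q\le2\beta(x)$, then under any control the random variable $I=\int_0^\infty e^{-t}\beta(X(t))\,dt$ satisfies $P\{I\ne q\}\ge p$.*

**Proof.** By symmetry assume $0<x\le\pi/2$.

First let $x$ be small. Gronwall's inequality gives $\mathbb E\sup_{t\le x^2}|X(t)-x|^2\le Cx^4$. Hence, with the Brownian motion $B(t)=W(x^2t)/x$,
$$\frac{X(x^2t)-x}{x^2}=B(t)+\int_0^tu(x^2s)\,ds+o(1),\qquad0\le t\le1.$$
The error tends to zero in probability as $x\to0$, uniformly in $t$ and in the control. The event that $3\le B\le4$ on $[\frac12,1]$ has positive probability. So, with probability bounded below, $x+x^2\le X\le\pi/2$ throughout $[x^2/2,x^2]$. For small $x$ we have $\beta(x+x^2)\ge e^{1/x}\beta(x)$, and on this event
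$$I\ge\tfrac14x^2e^{1/x}\beta(x)>2\beta(x)\ge q.$$
This settles $x\le x_0$, for some $x_0>0$.

Now let $x_0\le x\le\pi/2$. While $X$ remains in a compact subinterval of $(0,\pi)$, the process $\log\tan(X/2)$ is a Brownian motion with a drift bounded uniformly over controls. By Girsanov's theorem, each of the following events has probability bounded below, uniformly in $x$ and the control:

- $\beta(X)>0.9e^{-1}$ throughout $[0.1,10]$;
- $\beta(X)<0.1e^{-1}$ throughout $[0.1,10]$.

On the first $I>1/(2e)$, and on the second $I<1/(2e)$. One of them therefore excludes $I=q$. □

**3.2 Theorem.** *For (3.1), $\alpha=0$, while every ordinary solution satisfies $Y(t)\to\pi$ a.s. and has cost $1$.*

**Proof.** The relaxed control giving weight $\frac12$ to each action keeps the process at $(0,0)$, so $\alpha=0$.

Take an ordinary solution. If $Y(0)=\pi$, then $Y\equiv\pi$, so we may condition on $Y(0)\ne\pi$. Then $Q=\tan(Y/2)$ satisfies $\dot Q=Q+\beta(X)$, and
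$$e^{-t}Q(t)\to\ell=Q(0)+\int_0^\infty e^{-s}\beta(X(s))\,ds.$$
It suffices to prove $P\{\ell=0\}=0$. On $\{\ell=0\}$,
$$-Q(t)=\int_0^\infty e^{-s}\beta(X(t+s))\,ds\qquad\text{for all }t.\tag{3.2}$$
The right side is at most $1$. It is also positive: if $\sin X$ vanished on an interval, then $X$ would be constant there, forcing $u=0$ a.e. on that interval.

Let $\tau_n=\inf\{t\ge n:-Q(t)\le2\beta(X(t))\}$ and $B_n=\{\tau_n<\infty,\ Q(\tau_n)<0\}$. On $\{\ell=0\}$ every $B_n$ occurs, since otherwise $-Q$ would eventually grow at least like $e^{t/2}$.

By (3.2) and Lemma 3.1, applied conditionally at $\tau_n$, we have $P\{\ell=0\mid\mathscr F_{\tau_n}\}\le1-p$ on $B_n$. These conditional probabilities converge a.s. to the indicator of $\{\ell=0\}$. Hence that event is null. □

This proves Theorem 2.2(a). The argument depends on the flatness of $\beta$. With one more dimension we can use instead the fact that planar Brownian motion misses points.

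For $y\in\mathbb T^k$ write $\sin y=(\sin y_j)_j$ and
$$\rho(y)=\sum_j(2-2\cos y_j),\qquad c(y)=\min\{1,\rho(y)/4\}.$$

**3.3 Lemma.** *Let $\lambda\ge1$, and let $Y$ be a $\mathbb T^k$-valued process with*
$$dY=(\lambda\sin Y+\kappa n)\,dt+\kappa\,(e_1\,dW_1+e_2\,dW_2).$$
*Here $\kappa,n,e_1,e_2$ are progressive, $|\kappa|\le1$, $|n|\le1$, and $e_1,e_2$ are orthonormal and orthogonal to $n$. If a.s. $Y$ does not vanish identically on $[0,1]$, then*
$$\liminf_{t\to\infty}t^{-1}\,\mathbb E\int_0^tc(Y(s))\,ds\ge1-\frac1{2\lambda}.$$

**Proof.** Write $s=\sin Y$, and let $\Pi$ be the orthogonal projection onto the span of $e_1,e_2$. Where $\rho>0$, the drift of $\log\rho(Y)$ is
$$\frac{2\lambda|s|^2+2\kappa\,n\cdot s+\kappa^2\sum_j\Pi_{jj}\cos Y_j}{\rho}-\frac{2\kappa^2|\Pi s|^2}{\rho^2}.$$
We have $\sum_j\Pi_{jj}\cos Y_j\ge2-\rho/2$ and $(1-c)\rho\le|s|^2\le\rho$. With $w=|\kappa|\,|s-\Pi s|/\rho$, the drift is therefore at least
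$$2\lambda(1-c)-\tfrac12-2w+2w^2\ \ge\ 2\lambda(1-c)-1.\tag{3.3}$$

Let $\zeta$ be the first time that $\rho(Y)\ge\delta$, and let $G=\{\zeta\le1\}$. By hypothesis $P(G)\to1$ as $\delta\to0$. For $\delta'<\delta$ let $\zeta'$ be the first time after $\zeta$ that $\rho(Y)=\delta'$.

Fix $t>1$ and apply Itô's formula on $[\zeta,t\wedge\zeta']$. Since $\rho\le4k$ and the drift is at least $-1$,
$$P(G,\ \zeta'\le t)\log(4k/\delta')\le\log(4k/\delta)+t.$$
Thus $P(G,\zeta'\le t)\to0$ as $\delta'\to0$. The same formula, with the full bound (3.3), then gives
$$\mathbb E\Big[1_G\int_\zeta^t\big(2\lambda(1-c(Y(r)))-1\big)\,dr\Big]\le\log(4k/\delta).$$
Divide by $t$, let $t\to\infty$, and then let $\delta\to0$. □

**3.4 Theorem.** *On $\mathbb T^3$ let $\kappa=(3-\cos x-\cos y_1-\cos y_2)/6$ and $\lambda\ge1$. Consider*
$$dX=u\,dt+\kappa\,dW_0,\qquad dY_j=\lambda\sin Y_j\,dt+\kappa\,dW_j,\quad j=1,2,$$
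*with cost $c(y)$. Then $\alpha=0$ and $\alpha_0\ge1-1/(2\lambda)$.*

**Proof.** Equal weights on the two actions keep the process at the origin, so $\alpha=0$.

Suppose an ordinary solution has $Y\equiv0$ on $[0,1]$ with positive probability. On that event the quadratic variation of $Y$ vanishes, so $\kappa\equiv0$. Hence $X\equiv0$ and $u=0$ a.e., which is impossible. Lemma 3.3 now applies with $n=0$. □

This proves Theorem 2.2(b).

**3.5 Remark.** The last example is elliptic except at one point. At that point Hörmander's bracket condition holds for each fixed action: if $V_0$ is the Stratonovich drift, then $[V_0,[V_0,\kappa\partial_j]]=\frac16\partial_j$ at the origin, for all three coordinate directions. Hypoellipticity therefore does not exclude a gap.

Additive noise does not exclude one either.

**Example.** Let $g(w)=(\cos w_1,\sin w_1,\cos w_2,\sin w_2)$. For $(w,x,v)\in\mathbb T^2\times\mathbb T\times\mathbb T^4$ put $y=v+g(w)\sin x$. Take the cost $c(y)$ and
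$$dw=dW,\qquad dX=u\,dt,\qquad dV=\big(\lambda\sin Y-u\,g(w)\cos X\big)\,dt.$$
The drift is analytic and $\sigma$ is constant. Equal weights keep $X=0$ and $V=0$, so $\alpha=0$.

By Itô's formula, $Y$ has the form required in Lemma 3.3, with $\kappa=\sin X$, $e_i=\partial_ig$ and $n=-g/2$. An ordinary control cannot keep $X$ constant, so $Y$ has positive quadratic variation on $[0,1]$. Hence $\alpha_0\ge1-1/(2\lambda)$.

## 4. Assembling an ordinary control

We turn to Theorem 2.2(c). Fix $\varepsilon>0$, and for a solution write
$$J(t)=\int_0^t\!\!\int_U\big(c(Z(s),u)-\alpha-\varepsilon\big)\Lambda_s(du)\,ds.$$

**4.1 Lemma.** *Let $O_k$ be nonempty open sets, and let $p_k,L_k,r_k$ be positive numbers with*
$$\sum p_k<\infty,\qquad\sum L_k=\infty,\qquad\frac{r_{k+1}}{L_1+\dots+L_k}\to0.$$
*Suppose that for all large $k$ and each $z\in O_k$ there are a relaxed solution from $z$ and a bounded stopping time $\tau\ge L_k$ such that*
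$$P\Big\{Z(\tau)\in O_{k+1},\ J(\tau)<0,\ \sup_{t\le\tau}J(t)<r_k\Big\}>1-p_k.\tag{4.1}$$
*Then $\alpha_0\le\alpha+\varepsilon$.*

**Proof.** With $\tau$ held fixed, the conditions in (4.1) survive small uniform perturbations of $(Z,J)$. By Theorem A.2, each $z\in O_k$ therefore has a neighborhood on which a single ordinary control, with the same $W$ and $\tau$, satisfies (4.1). Partition $O_k$ into countably many Borel sets, each inside one such neighborhood. Take all the associated probability spaces, over all $k$, to be independent.

Start in $O_{k_0}$. At stage $k$, use the control assigned to the current state until its stopping time. If the event in (4.1) fails, use a fixed action from then on. Since $\sum L_k=\infty$, this defines an ordinary solution for all time.

With probability at least $1-\sum_{k\ge k_0}p_k$, no stage fails. In that case, during stage $k+1$ we have $J(t)\le r_{k+1}$ and $t\ge L_{k_0}+\dots+L_k$. Hence $\limsup J(t)/t\le0$. As $c$ is bounded, Fatou's lemma shows that the cost is at most $\alpha+\varepsilon+C\sum_{k\ge k_0}p_k$. Let $k_0\to\infty$. □

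## 5. Optimal solutions which move

Let $d=2$. Choose an optimal $\mu$ which is an extreme point of $\Gamma$, and write
$$\mu(dz\times du)=\nu(dz)\,\eta(z,du),\qquad F=\operatorname{supp}\nu.$$
Extremality implies the following.

$$\text{If $h$ is bounded and }\int h\,Af\,d\mu=0\text{ for all }f,\text{ then $h$ is constant $\mu$-a.e.}\tag{5.1}$$

Indeed, both measures $\big(1\pm t(h-\int h\,d\mu)\big)\mu$ lie in $\Gamma$ for small $t$. The use of extreme points to remove relaxation is standard in the nondegenerate theory; see Arapostathis, Borkar and Ghosh (2012).

Let $Z$ be the stationary solution with control $\eta(Z(t),\cdot)$ given by Theorem A.1. Its empirical occupation measures converge a.s. by the ergodic theorem. The limit lies in $\Gamma$ by the law of large numbers for martingales. It has mean $\mu$, so it equals $\mu$ by extremality. In particular, a.s. $J(t)/t\to-\varepsilon$, and $Z$ visits every open set meeting $F$ at arbitrarily late times.

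In the plane, an approximating process can cancel its error by running into a piece of an optimal path. Let $\gamma(\omega)=\{Z(t,\omega):0\le t\le1\}$. Call $\omega$ *catching* if for every $p>0$ there is a neighborhood of $Z(0,\omega)$ from each point of which some solution hits the fixed compact set $\gamma(\omega)$ by time $1$ with probability greater than $1-p$.

**5.1 Lemma.** *If the set of catching $\omega$ is not null, then $\alpha_0=\alpha$.*

**Proof.** Let $D=\|c-\alpha-\varepsilon\|$. Let $O$ range over those members of a countable base which meet $F$, and let $L$ range over the positive integers. Define $H(r,p,O,L)$ to be the set of points from which some relaxed solution and bounded stopping time $\tau\ge L$ satisfy
$$P\Big\{Z(\tau)\in O,\ J(\tau)<-D,\ \sup_{t\le\tau}J(t)<r\Big\}>1-p.$$
This set is open by Theorem A.2. Put $S(r,p)=\bigcap_{O,L}H(r,p,O,L)$.

For the stationary solution, $R=\sup_{s\le1,\,t\ge s}(J(t)-J(s))$ is finite a.s. We claim that
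$$P\{\gamma\not\subset S(r,p)\}\le P\{R\ge r\}/p.\tag{5.2}$$
Let $\zeta$ be the first time $Z$ lies outside the intersection of finitely many of the sets $H(r,p,O,L)$. On $\{\zeta\le1\}$, the conditional law of the future given $\mathscr F_\zeta$ is a relaxed solution from $Z(\zeta)$. Under it, $J\to-\infty$ and every $O$ is visited at arbitrarily late times.

If $P\{R<r\mid\mathscr F_\zeta\}>1-p$, then stopping at a suitable late visit, truncated at a large constant, would show $Z(\zeta)\in S(r,p)$. This is impossible. Hence $P\{R\ge r\mid\mathscr F_\zeta\}\ge p$ on $\{\zeta\le1\}$. Taking expectations and increasing the finite family proves (5.2).

By (5.2) we can fix a catching $\omega$ and numbers $r_k$ such that $Z(0,\omega)\in F$ and $\gamma(\omega)\subset S(r_k,2^{-k})$ for all $k$. Let $O_k$ be a basic neighborhood of $Z(0,\omega)$ from which $\gamma(\omega)$ can be hit by time $1$ with probability greater than $1-2^{-k}$. Choose integers $L_k\ge k(r_{k+1}+D)$.

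From a point of $O_k$, first try to hit $\gamma(\omega)$. Then continue with a control supplied by $H(r_k,2^{-k},O_{k+1},L_k)$; finitely many such controls suffice, by compactness of $\gamma(\omega)$. This gives (4.1) with $p_k=2^{1-k}$ and with $r_k+D$ in place of $r_k$. Thus $\alpha_0\le\alpha+\varepsilon$, and $\varepsilon$ was arbitrary. □

The next lemma describes $\gamma$ near its starting point.

**5.2 Lemma.** *Almost surely:*

(i) *For every continuous $g:[0,1]\to\mathbb R^m$ with $g(0)=0$ there is a sequence $r\to0$ along which $(Z(r^2t)-Z(0))/r\to\sigma(Z(0))g(t)$ uniformly.*

(ii) *For any fixed bounded Borel $h$, $t^{-1}\int_0^th(Z(s))\,ds\to h(Z(0))$ as $t\to0$.*

(iii) *If $\sigma(Z(0))=0$, then $\int_0^t\sigma(Z)\,dW=o(t)$.*

**Proof.** By time change, a continuous martingale starting at $0$ whose quadratic variation is $O(t^{2q})$ as $t\to0$ is itself $O(t^{q'})$ for every $q'<q$. Thus $Z(t)-Z(0)=O(t^{0.4})$, and then
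$$\int_0^t\big(\sigma(Z)-\sigma(Z(0))\big)\,dW=O(t^{0.8}).$$
If $\sigma(Z(0))=0$, one more iteration gives $O(t^{1.2})$. This proves (iii).

The same estimate reduces (i) to the corresponding statement for $W(r^2\cdot)/r$. Each ball of a countable base of the space of continuous paths starting at $0$ has positive Wiener measure. By scaling and Blumenthal's law, it a.s. contains $W(r^2\cdot)/r$ for arbitrarily small $r$.

Finally, (ii) holds at almost every starting time by Lebesgue's theorem, and hence at time $0$ by stationarity. □

**5.3 Proposition.** *If $d=2$ and $\nu$ is not a point mass, then $\alpha_0=\alpha$.*

**Proof.** By Lemma 5.1 we may assume that almost no $\omega$ is catching. We show that $\eta(z,\cdot)$ is then a point mass for $\nu$-a.e. $z$, so that $Z$ is itself an ordinary optimal solution. Write $z_0=Z(0,\omega)$.

*Step 1: $\sigma$ has rank at most one on $F$.* Suppose $\sigma(z_0)$ has rank two. Choose $g$ so that $\sigma(z_0)g$ traverses the four segments $[-3,3]\times\{\pm2\}$ and $\{\pm2\}\times[-3,3]$.

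By Lemma 5.2(i) and Theorem A.3, for arbitrarily small $r$ the set $\gamma$ meets every path from $z_0+[-r,r]^2$ to the outside of $z_0+[-4r,4r]^2$. Under a fixed action, the mean exit time from the larger square is $O(r^2)$. So $\omega$ is catching. The open set where $\sigma$ has rank two is therefore $\nu$-null, and hence disjoint from $F$.

*Step 2: the actions used are tangent to the noise.* Cover $\{\sigma\ne0\}$ by countably many relatively compact coordinate boxes, in each of which some column of $\sigma$ is $\partial_x$. In such a box write $b^x,b^y$ for the Itô drifts of the coordinates $(x,y)$, and $\sigma^x,\sigma^y$ for their noise coefficients.

By Step 1, $\sigma^y=0$ on $F$. Thus $\sigma^y(Z(t))=0$ while $Z$ is in the box. Taking quadratic variations shows that $\partial_x\sigma^y=0$ on $F$ as well. We claim that
$$b^y(z,u)=0\quad\text{for $\mu$-a.e. $(z,u)$ with $z$ in the box.}\tag{5.3}$$

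Suppose $b^y(z_0,u)\ne0$ for some $u$ charged by $\eta(z_0,\cdot)$. Center the coordinates at $z_0$, so that $|\sigma^y|\le C(x^2+|y|)$. Put $v=\int b^y(z_0,u)\eta(z_0,du)$, and reflect $y$ if necessary so that $v\ge0$.

By Lemma 5.2(ii), the $y$-coordinate of $Z(t)$ is $vt+o(t)$. Fix a large $K$. By Lemma 5.2(i), for arbitrarily small $r$ the arc $Z([r^2/2,r^2])$ runs from $x<-Kr$ to $x>Kr$. Its heights lie between $(v/2-o(1))r^2$ and $(v+o(1))r^2$.

Now start a new solution within distance $r^3$ of $z_0$, and run it for a time $Tr^2$ with $T$ fixed. It stays in $|x|<Kr$ with probability at least $1-CT/K^2-o(1)$. The bound on $\sigma^y$ shows that, up to leaving this strip, the martingale part of its $y$-coordinate is $o(r^2)$ in probability. Its $y$-drift under action $u$ is $b^y(z_0,u)+o(1)$. Control it as follows.

- If $v>0$, use an action with $b^y(z_0,u)\ge v$ for time $2r^2$.
- If $v=0$, there are actions with $y$-drifts $v_-<0<v_+$ at $z_0$. Use the first for time $r^2$ and the second for time $2|v_-|r^2/v_+$.

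In both cases, with probability at least $1-CT/K^2-o(1)$, the solution passes from below the arc to above it within the strip. By Theorem A.3 it then hits $\gamma$. Taking $K$ large and then $r$ small shows that $\omega$ is catching. This proves (5.3).

*Step 3: there is no mixing where $\sigma\ne0$.* In a box put
$$a=|\sigma^x|^2\ge1,\qquad\theta(z)=\frac2{a(z)}\int b^x(z,u)\,\eta(z,du).$$
By Step 2, $Af=b^x\partial_xf+\frac12a\,\partial_x^2f$ holds $\mu$-a.e. there.

Disintegrate $\nu$ in the box as $\nu_y(dx)\chi(dy)$. Product test functions show that $(a\nu_y)''=(\theta a\nu_y)'$ in distributions, for $\chi$-a.e. $y$. So $a\nu_y$ has a density $\rho_y$ for which $\rho_y'-\theta\rho_y$ is constant. In particular $\rho_y$ is continuous.

Suppose two actions $u_1\ne u_2$ are both charged on a set of positive $\nu$-measure in the box. Then there are a compact interval $I=[x_1,x_2]$, a set $B$ with $\chi(B)>0$, and a Borel set $N\subset I\times B$ such that:

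- $\rho_y(x)$ is bounded away from zero on $I\times B$;
- $\eta(\cdot,u_1)$ and $\eta(\cdot,u_2)$ are bounded away from zero on $N$;
- every section $N_y$, $y\in B$, has positive length.

Put $\Delta=b^x(\cdot,u_1)-b^x(\cdot,u_2)$ and $\Theta(x,y)=\int_{x_1}^x\theta(x',y)\,dx'$. Let $\varphi=1_N\operatorname{sgn}(x-x_*(y))$, where $x_*(y)$ is the least point of $I$ for which
$$\int_Ie^{-\Theta}\varphi\Delta\,dx=0.$$
Such a point exists by the intermediate value theorem, and it is measurable in $y$. Define
$$\psi(x,y)=2e^{\Theta(x,y)}\int_{x_1}^xe^{-\Theta}\varphi\Delta\,dx'$$
on $I\times B$, and $\psi=0$ elsewhere. Then $\psi$ vanishes at both ends of $I$, and $\partial_x\psi=\theta\psi+2\varphi\Delta$.

The signed measure
$$\tilde\mu=\Big[\frac\psi a\,\eta(z,du)+\varphi\,(\delta_{u_1}-\delta_{u_2})(du)\Big]dx\,\chi(dy)$$
has a bounded density with respect to $\mu$. For every $f$,
$$\int Af\,d\tilde\mu=\tfrac12\iint\partial_x(\psi\,\partial_xf)\,dx\,\chi(dy)=0.$$
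But the density takes different values at $(z,u_1)$ and $(z,u_2)$ for a.e. $z\in N$. This contradicts (5.1).

*Step 4: there is no mixing where $\sigma=0$.* Suppose otherwise. Then there are $U'\subset U$ with $|U'|\ge2$ and $N\subset\{\sigma=0\}$ with $\nu(N)>0$ such that, on $N$, $\eta$ has support $U'$ and weights bounded away from zero. After shrinking $N$, the vectors $b(z,u)$, $u\in U'$, are either linearly dependent throughout $N$ or linearly independent throughout $N$.

In the dependent case choose a measurable unit vector $(l_u(z))_{u\in U'}$ with $\sum_ul_u(z)b(z,u)=0$. For every Borel $B\subset N$, the function $1_B(z)l_u(z)/\eta(z,u)$ satisfies the hypothesis of (5.1). Hence $\nu(B)$ is $0$ or $1$. This makes $\nu$ a point mass, which was excluded.

In the independent case $U'=\{u_1,u_2\}$. For $z_0\in N$ write $b_i=b(z_0,u_i)$, $\eta_i=\eta(z_0,u_i)$ and $\bar b=\eta_1b_1+\eta_2b_2$. Lemma 5.2(ii) and (iii) give
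$$Z(t)=z_0+t\bar b+o(t).$$
From a point within $r^2$ of $z_0$, use $u_1$ for time $\eta_1r/2$ and then $u_2$ for time $\eta_2r$. The noise accumulated is $O(r^{3/2})$ in probability. After centering at $z_0$ and dividing by $r$, this path converges in probability to a polygon. The second side of the polygon crosses the segment $[0,\bar b]$ transversally at $\bar b/2$. By Theorem A.3, $\omega$ is catching, a contradiction. □

## 6. Optimal rest points

It remains to treat $\nu=\delta_{z_0}$. Take $z_0=0$, write $\eta=\eta(0,\cdot)$, and let $U'$ be the support of $\eta$. Since $\mu\in\Gamma$ is optimal,
$$\sigma(0)=0,\qquad\int b(0,u)\,\eta(du)=0,\qquad\int c(0,u)\,\eta(du)=\alpha.$$
By (5.1) the vectors $b(0,u)$, $u\in U'$, are affinely independent, so $|U'|\le3$. If $|U'|=1$, the optimal solution is ordinary.

If $U'=\{u_+,u_-\}$, choose coordinates near $0$ in which $b(\cdot,u_+)-b(\cdot,u_-)=\partial_x$. These coordinates can be taken analytic when $b$ is analytic. Under controls in $U'$ the equations become
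$$dX=b^x(Z,u)\,dt+\sigma^x(Z)\,dW,\qquad dY=b^y(Z)\,dt+\sigma^y(Z)\,dW.$$
Here $b^y$ does not depend on the action, $b^y(0)=0$, and $b^x(0,u_-)<0<b^x(0,u_+)$. Put
$$\Phi(x)=\big(b^y(x,0),\ \sigma^y(x,0)\big).$$

**6.1 Proposition.** *Let $d=2$ and let $\nu$ be a point mass. Then $\alpha_0=\alpha$, except possibly when $|U'|=2$ and $\Phi$ vanishes to infinite order at $0$ without vanishing on a neighborhood of $0$.*

**Proof.** We apply Lemma 4.1 with $L_k=1/k$, $r_k=1$ and $p_k=Ck^{-2}$. Write $\delta=2^{-k}$.

Every stage starts within distance $2\delta$ of the origin and begins with a *wait*, in which the constant relaxed control $\eta$ is used for time $1/k$. Under this control all coefficients vanish at the origin, so
$$\mathbb E\sup_{t\le1/k}|Z(t)-Z(0)|^4\le C\delta^4k^{-2}.$$
Except with probability $O(k^{-2})$, the wait therefore moves the state by at most $\delta/8$.

In each case below, a successful stage stays within $o(1)$ of the origin. It uses controls other than $\eta$ only for a time exponentially small in $k$. Consequently, for large $k$,
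$$J(\tau)\le-\frac{\varepsilon}{2k}+o(1/k)<0,\qquad\sup_{t\le\tau}J(t)<1.$$
It remains to arrange that $Z(\tau)\in O_{k+1}$.

*Case 1: $|U'|=3$.* Here $0$ is interior to the convex hull of the $b(0,u)$. So for some $v>0$, every vector of length at most $v$ is an average of them. Let $O_k=\{|z|<\delta\}$.

If the wait ends at $z$, use for time $2\delta/v$ the constant relaxed control whose drift at the origin is $-vz/(2\delta)$. The final position has second moment $O(\delta^3)$. It lies in $O_{k+1}$ except with probability $O(\delta)$.

*Case 2: $|U'|=2$ and $\Phi=0$ near $0$.* Then $|b^y|+|\sigma^y|\le C|y|$ near the origin, so the $x$-axis is locally invariant under all controls in $U'$. On this axis $0$ is interior to the convex hull of the two drifts, and the construction of Case 1 applies there.

The proof of Lemma 4.1 also applies, with the $O_k$ open in the axis. Indeed, the approximating controls use only $U'$, and remaining in the coordinate neighborhood is one more open condition.

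*Case 3: $|U'|=2$ and $\Phi$ has a zero of finite order $j\ge1$.* Write
$$\Phi(x)=x^j(b_0,\sigma_0)+O(x^{j+1}),\qquad(b_0,\sigma_0)\ne0.$$
If $\sigma_0=0$, reflect $y$ so that $b_0<0$. Put
$$O_k=\{|x|<\delta,\ |y-\delta|<\delta/8\},\qquad\xi=(k^6\delta)^{1/j}.$$
For large $k$, $\xi$ is exponentially small and $\xi\ge k^6\delta$. In the region $|x|\le2\xi$, $|y|\le k^6\delta$ we have
$$|\sigma^x|\le C\xi,\qquad|b^y|+|\sigma^y|\le Ck^6\delta.\tag{6.1}$$
The wait is followed by three moves.

First, use $u_+$ until $X=\xi$. The drift of $X$ is bounded below by a positive constant. By (6.1) and Doob's inequality, except with probability $O(k^{12}\xi)$, this move takes time at most $C\xi$, stays in the region, and changes $Y$ by at most $\delta/32$. We then have $\delta/2<Y<2\delta$.

Second, use $\eta$ until the state leaves the rectangle
$$\xi/2<x<3\xi/2,\qquad\delta/2<y<k^4\delta,$$
or until time $k^{-2}$ has passed. Both coefficients of $X$ are $O(\xi)$, so a vertical side is reached with probability $O(k^{-2})$.

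In the rectangle, $(b^y,\sigma^y)=x^j\big((b_0,\sigma_0)+o(1)\big)$, and $x^j$ is comparable to $k^6\delta$. The drift of $\sqrt{Y/\delta}$ is
$$\frac1{2\sqrt{Y\delta}}\Big(b^y-\frac{|\sigma^y|^2}{4Y}\Big).$$
If $\sigma_0=0$, then $b^y\le-k^6\delta/C$. If $\sigma_0\ne0$, then $|\sigma^y|^2/(4Y)\ge k^8\delta/C$, which dominates $|b^y|$; this is the classical stabilization of a scalar equation by noise. In both cases the drift is at most $-k^4/C$.

Since $\sqrt{Y/\delta}$ starts below $2$, optional stopping gives two bounds. The top side is reached with probability at most $2k^{-2}$, and the mean duration of the move is $O(k^{-4})$. Thus, except with probability $O(k^{-2})$, the move ends with $Y=\delta/2$.

Third, use $u_-$ until $X=0$. The estimates for the first move apply again. The stage ends with $X=0$ and $|Y-\delta/2|\le\delta/32$, which is a point of $O_{k+1}$.

In every case Lemma 4.1 gives $\alpha_0\le\alpha+\varepsilon$, and $\varepsilon$ was arbitrary. □

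**Proof of Theorem 2.2(c).** For analytic coefficients in dimension two, $\Phi$ is analytic, so the exception in Proposition 6.1 cannot occur. Together with Proposition 5.3 this gives $\alpha_0=\alpha$.

For $d=1$, adjoin a second coordinate which does not move, and take it as $y$. Then $\Phi\equiv0$, and the same two propositions apply. □

**6.2 Remark.** Propositions 5.3 and 6.1 require only smoothness. Every planar gap in this class of models therefore involves an optimal rest point which mixes exactly two actions and at which $\Phi$ is flat. The model (3.1) is of this kind, with $\Phi=(2\beta,0)$.

## APPENDIX

The following known results are stated in the form used above, for the model of Section 2.

**A.1 Theorem** [Bhatt and Borkar (1996); Kurtz and Stockbridge (1998); see also Kurtz and Stockbridge (2017), Theorem 1.8]. *If $\nu(dz)\eta(z,du)\in\Gamma$, there is a stationary relaxed solution with $\Lambda_t=\eta(Z(t),\cdot)$ and with $Z(t)$ distributed according to $\nu$.*

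**A.2 Theorem** (chattering). *Let $(Z,\Lambda)$ be a relaxed solution from $z$ with $\Lambda_t$ supported on $U'\subset U$. On the same filtered space there are $U'$-valued controls $u_n$ with the following property. As $n\to\infty$ and $z'\to z$, the solution from $z'$ driven by $u_n$ and $W$, together with its accumulated cost, converges to that of $(Z,\Lambda)$ in probability, uniformly on bounded time intervals.*

To obtain $u_n$, divide time into intervals of length $1/n$. On each, use the actions in turn for the amounts of time that $\Lambda$ gave them on the preceding interval. Continuity of $Z$ and Gronwall's inequality give the convergence.

**A.3 Theorem** (planar crossings). *In a rectangle, a path joining the left and right sides meets every path joining the top and bottom. If two segments cross transversally at interior points, then any two paths uniformly close enough to them intersect. If each of the four overlapping rectangles forming a square annulus is crossed in its long direction, then the union of the four crossings meets every path across the annulus.*
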